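# Learning Latent Class Models from Incomplete Records

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many incomplete records are needed to learn a mixture of $k$ product distributions in total variation distance. If each of $d$ features is observed independently with probability $p$, a record is complete with probability only $p^d$, and the known general bounds are exponential in $k$ or in $d$. We prove that two mixtures at distance $\varepsilon$ remain at distance at least $(\varepsilon/2k)^{O(1/p)}$ after features are deleted. This holds in every dimension, for arbitrary feature spaces, and with no separation between components. For categorical features it follows that maximum likelihood learns the full joint distribution from $\tilde O(d)\,(2k/\varepsilon)^{O(1/p)}$ records, even under an unknown mechanism that reacts to the observed values. A lower bound shows that the order $1/p$ of the exponent is optimal.

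## 1 Introduction

A latent class model assumes that each individual belongs to one of $k$ hidden classes, and that features are independent within a class. Such models are a standard tool for incomplete data, because a missing feature simply drops out of the likelihood. One fits the model to the available entries and then uses the fitted joint distribution to impute values or predict labels [11, 20]. This practice involves an extrapolation. In a long questionnaire where each respondent answers a tenth of the questions, no record says directly how most of the answers vary together. Two models could fit the incomplete records almost equally well and still disagree about complete ones.

In this work we ask whether polynomially many incomplete records determine the joint distribution, and we show that they do. Our main result is a reverse data processing inequality. If each feature is kept with probability $p$, a total variation distance of $\varepsilon$ between two latent class models cannot fall below $(\varepsilon/2k)^{C/p}$, where $C$ is an absolute constant. Nothing is assumed about the components or their weights, and the number of features $d$ does not appear.

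We deduce that the usual maximum likelihood estimator reaches error $\varepsilon$ from $\tilde O(d)\,(2k/\varepsilon)^{O(1/p)}$ records. It needs no knowledge of the missingness mechanism, and it yields a nearly optimal classifier for every pattern of observed features at once. We also show that $\varepsilon^{-\Omega(1/p)}$ records are necessary, already when $k$ and $d$ are logarithmic in $1/\varepsilon$. These results concern sample size and not running time. Even with complete data, the computational problem contains that of learning decision trees under the uniform distribution [10].

The closest earlier work is on lossy population recovery [8, 21], the special case in which every component is a point mass. Moitra and Saks [15] gave a polynomial bound for every fixed $p$. The optimal order of the exponent for estimating point probabilities, with no bound on the support, was found in [5, 17]. These papers use complex analysis to carry a bound from one region of the plane to another, and we take that idea from them. Point masses observed through bit flips of a known rate are treated in [6, 14], which isolate one component by filtering out those far from it. Our proof also centers on one component, although it uses fractional moments in place of a filter. In all of this work the components come from a known discrete family, and their weights are identifiable. Neither is true of general latent class models.

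For general binary components, Chen and Moitra [3] show that distant mixtures differ in a moment of order $O(k)$. This leads to bounds exponential in $k$, while using only the complete records costs a factor $p^{-d}$. Results that identify the parameters [1, 12], or recover the joint distribution from small marginals [13], need rank or separation conditions. Recent papers study asymptotic density estimation from data missing at random [4], and the separation needed to cluster Gaussian mixtures with missing entries [9]. To our knowledge, no bound polynomial in both $k$ and $d$ was known for any fixed $p<1$.

Section 2 describes the models and the missingness mechanisms. Section 3 presents the lower bound and the main inequality, and Section 4 applies the inequality to estimation and prediction. Proofs appear in the appendix.

## 2 The Setting

A complete record is a vector $x=(x_1,\dots,x_d)$ in a product $\mathcal X_1\times\dots\times\mathcal X_d$ of measurable spaces. A mask is a vector $z\in\{0,1\}^d$, where $z_j=1$ means that feature $j$ is observed. The learner receives the pair $(z,x_z)$, where $x_z=(x_j:z_j=1)$.

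For a signed measure $F$, we write $F_z$ for its marginal on the observed coordinates and $\|F\|_1$ for its total variation norm. Thus $d_{\rm TV}(P,Q)=\frac12\|P-Q\|_1$. Logarithms are natural, and complex powers and logarithms use the principal branch.

### 2.1 Latent class models

Let $\mathcal M_k$ be the set of mixtures of at most $k$ product distributions. The complete records are drawn independently from an unknown $P\in\mathcal M_k$. Given $T$ incomplete records, the learner must output $\widehat P$ with $d_{\rm TV}(\widehat P,P)\le\varepsilon$. The error is measured on complete records. Components may overlap or coincide, and weights may be arbitrarily small.

### 2.2 Missingness mechanisms

A mechanism $\pi(z\mid x)$ is a conditional distribution of the mask, applied independently to each record. We write $P^\pi$ for the resulting law of $(z,x_z)$. The basic case is *independent deletion*, where the $z_j$ are i.i.d. Bernoulli$(p)$ and independent of $x$. We then write $P^{(p)}$, and
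$$
d_{\rm TV}(P^{(p)},Q^{(p)})=\tfrac12\,\mathbb E_z\|P_z-Q_z\|_1 .
$$

A mechanism is *missing at random* [19] if, for every $z$, the probability $\pi(z\mid x)$ depends on $x$ only through $x_z$. We call such a mechanism *$p$-revealing* if independent deletion with parameter $p$ can be simulated from its output. The learner need not know the simulation. For a $p$-revealing mechanism, data processing gives
$$
d_{\rm TV}(P^\pi,Q^\pi)\ge d_{\rm TV}(P^{(p)},Q^{(p)}). \tag{1}
$$

For example, suppose the features are visited in order. Feature $j$ is observed with a probability $\pi_j\ge p$ that depends arbitrarily on the earlier mask entries and the earlier observed values. This mechanism is missing at random. If we retain each observed feature with probability $p/\pi_j$, then, given $x$ and the whole past, feature $j$ survives with probability exactly $p$. Hence the mechanism is $p$-revealing.

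## 3 Stability Under Missing Features

Without structure, deletion can destroy almost all information. The uniform distributions on bit strings of even and of odd parity are at distance $1$, and their incomplete versions are at distance $p^d$. Our first result shows that even small latent class models force an exponent that grows with $1/p$.

**Proposition 1.** *There are absolute constants $c,p_0>0$ with the following property. Let the features be binary, with independent deletion at $p\le p_0$, and let $\varepsilon\le1/4$. Suppose an estimator has error at most $\varepsilon$ with probability at least $2/3$ for every $P\in\mathcal M_k$.*

*(a) If $k\ge\log(1/\varepsilon)/p$ and $d\ge\log(1/\varepsilon)/p^2$, then $T\ge\varepsilon^{-c/p}$.*

*(b) If $k\ge p^{-2}$ and $d\ge(\log k)/p^2$, then $T\ge k^{c/(p\log(1/p))}$.*

The construction, given in Appendix A, includes pairs at distance $0.99$ whose marginals on every set of $\Omega(k)$ features coincide. A polynomial upper bound therefore cannot come from marginals of low order. We instead connect incomplete and complete data by an analytic family of imputations.

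### 3.1 Imputation from a Reference Class

Fix $P,Q\in\mathcal M_k$ and write
$$
F=\tfrac12(P-Q)=\sum_{i=1}^{2k}c_iP_i,\qquad P_i=\bigotimes_{j=1}^d P_{ij},\qquad \sum_i|c_i|=1 .
$$
Put $\varepsilon=\|F\|_1$ and $\delta=d_{\rm TV}(P^{(p)},Q^{(p)})=\mathbb E_z\|F_z\|_1$. Let $f_{ij}$ be the density of $P_{ij}$ with respect to $\sum_lP_{lj}$, and let $f=\sum_ic_i\prod_jf_{ij}$ be the resulting density of $F$.

Choose one of the components as a reference $R$, with density $r=\prod_jr_j$. For $x\sim R$ define
$$
u_{ij}=\frac{f_{ij}(x_j)}{r_j(x_j)}-1,\qquad
H(a,x)=\sum_{i}c_i\prod_{j=1}^d(1+a_ju_{ij}),\qquad a\in\mathbb C^d .
$$
Then $u_{ij}\ge-1$ and $\mathbb E\,u_{ij}=P_{ij}(r_j>0)-1\le0$. For $a\in[0,1]^d$, the function $H$ describes $F$ relative to $R$ after each feature $j$ is kept with probability $a_j$ and otherwise imputed from the reference class. In particular, $H(\mathbf 1,x)=f(x)/r(x)$.

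For a mask $z$, the value $H(z,x)$ is the ratio of the densities of $F_z$ and $R_z$, so $\mathbb E_x|H(z,x)|\le\|F_z\|_1$. Since $H$ is multilinear in $a$, for $a\in[0,1]^d$ it is the average of $H(z,x)$ over independent $z_j\sim{\rm Bernoulli}(a_j)$. Moreover, $\|F_z\|_1$ is nondecreasing in $z$. It follows that if the $a_j\in[0,1]$ are independent of each other and of $x$, with means at most $p$, then
$$
\mathbb E\,|H(a,x)|\le\delta. \tag{2}
$$

### 3.2 Complex Imputation Rates and the Main Inequality

To carry (2) to $a=\mathbf 1$, we need a bound on $H$ at complex $a$. Its first moment can then be exponential in $d$, because of components far from $R$. Those components contribute only on rare events, which a moment of order $s<1$ discounts.

A second-order calculation suggests how to choose $a$. For a small centered variable $u$,
$$
\mathbb E|1+au|^s\approx1+\tfrac s2\big[({\rm Im}\,a)^2-(1-s)({\rm Re}\,a)^2\big]\,\mathbb Eu^2 .
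$$
A single rate shared by all features is therefore confined to a sector of opening less than $\pi/2$. This would give an exponent of order $1/p^2$ at best. We do better by giving each feature its own random rate,
$$
a_j(w)=(1+\xi_jw)^{-3/2},\qquad \xi_1,\dots,\xi_d\ \text{i.i.d. uniform on }[0,1].
$$
The point $w=0$ corresponds to complete data. For real $w>0$ we have $a_j(w)\in[0,1]$ and $\mathbb E\,a_j(w)\le2/w$, so (2) holds when $w\ge2/p$. The next proposition provides a moment bound on a region that asymptotically fills a half-plane. Define the half-strip
$$
\Omega=\{w:\ {\rm Re}\,w>-1/25,\ |{\rm Im}\,w|<1/25\}.
$$

**Proposition 2.** *Let $\xi$ be uniform on $[0,1]$ and let $a=(1+\xi w)^{-3/2}$. There is an absolute constant $K\ge1$ such that*
$$
\mathbb E\,|1+au|^s\le1+su\,{\rm Re}\,\mathbb Ea\qquad\text{for all real }u\ge-1 \tag{3}
$$
*holds in each of the following cases:*

*(i) $w\in\Omega$ and $s=1/2$;*

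*(ii) $w\ne0$, ${\rm Re}\,w\ge56\sqrt{|w|}$, and $s=1/(K\sqrt{|w|})$.*

Letting $u\to\infty$ in (3) shows that ${\rm Re}\,\mathbb Ea\ge0$. Since $\mathbb E\,u_{ij}\le0$, we get $\mathbb E|1+a_j(w)u_{ij}|^s\le1$ for all $i$ and $j$. These factors are independent across $j$, and $t\mapsto t^s$ is subadditive. Hence, in both cases,
$$
\mathbb E\,|H(a(w),x)|^s\le\sum_i|c_i|^s\le2k. \tag{4}
$$
This bound is free of the dimension. Combining (2) and (4) through the maximum principle gives our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d$ and $k$, all feature spaces, all $p\in(0,1]$ and all $P,Q\in\mathcal M_k$,*
$$
d_{\rm TV}(P^{(p)},Q^{(p)})\ \ge\ \left(\frac{d_{\rm TV}(P,Q)}{2k}\right)^{C/p}.
$$

Proposition 2 and Theorem 1 are proved in Appendices B and C. We have not optimized $C$, and the value given by the proof is very large.

## 4 Estimation from Incomplete Records

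By Theorem 1 and (1), any member of $\mathcal M_k$ that fits the law of the incomplete records well enough also fits the law of the complete ones. It remains to fit the incomplete records, which standard estimators do.

### 4.1 Maximum Likelihood

Suppose each feature takes at most $q$ values, where $q\ge2$. Given records $(z^t,x^t_{z^t})$ for $t=1,\dots,T$, the estimator is
$$
\widehat P\in\arg\max_{Q\in\mathcal M_k}\ \prod_{t=1}^TQ_{z^t}(x^t_{z^t}). \tag{5}
$$
This is the objective of the usual EM algorithm. It involves neither $\pi$ nor $p$.

**Theorem 2.** *Let $P\in\mathcal M_k$, let $\pi$ be $p$-revealing, and let $\varepsilon,\eta\in(0,1)$. There is an absolute constant $C'$ such that, if*
$$
T\ \ge\ dq\,\log\Big(\frac{2dq}{\eta}\Big)\Big(\frac{2k}{\varepsilon}\Big)^{C'/p},
$$
*then $d_{\rm TV}(\widehat P,P)\le\varepsilon$ with probability at least $1-\eta$. On the same event, the bound holds for every $\widehat P\in\mathcal M_k$ whose likelihood in (5) is at least that of $P$.*

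Theorem 2 and Proposition 1(a) determine the order of the exponent. For binary features under independent deletion, with $p\le p_0$ and $\varepsilon\le1/4$, the minimax sample size is $(k/\varepsilon)^{\Theta(1/p)}$ throughout the range
$$
\frac{\log(1/\varepsilon)}{p}\le k\le\frac1\varepsilon,\qquad
\frac{\log(1/\varepsilon)}{p^2}\le d\le\varepsilon^{-1/p}.
$$

The guarantee also covers prediction when the mechanism changes at test time. Regard the last feature as a label $y$. For a mask $z$ on the other features, let $\widehat h(z,x_z)$ be a label that maximizes $\widehat P(x_z,y)$.

**Corollary 3.** *On the event of Theorem 2, the following holds simultaneously for all test mechanisms on the first $d-1$ features that are missing at random and do not depend on the label. The classification error of $\widehat h$ exceeds the Bayes error for that mechanism by at most $2\varepsilon$.*

This includes each of the $2^{d-1}$ fixed masks, whether or not it occurred in training.

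### 4.2 Gaussian Components

Theorem 1 places no restriction on the feature spaces, so it also applies to continuous data.

**Corollary 4.** *Under independent deletion with known $p$, every mixture of $k$ Gaussians on $\mathbb R^d$ with positive definite diagonal covariances can be learned to total variation error $\varepsilon$, with probability at least $2/3$, from ${\rm poly}(d)\,(2k/\varepsilon)^{O(1/p)}$ records. No bounds on the means, variances or weights are needed.*

Because the theorem is free of the dimension, we may also split each feature into many weak ones. Deletion then acts as additive noise.

**Corollary 5.** *Let $\mu$ and $\nu$ be distributions on $\mathbb R^d$ with at most $k$ atoms each, and let $\mathcal N_\sigma=\mathcal N(0,\sigma^2I)$. For every $\sigma\ge1$,*
$$
d_{\rm TV}(\mu*\mathcal N_\sigma,\ \nu*\mathcal N_\sigma)\ \ge\ \left(\frac{d_{\rm TV}(\mu*\mathcal N_1,\ \nu*\mathcal N_1)}{2k}\right)^{2C\sigma^2}.
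$$

## 5 Conclusion

We have shown that, at any fixed observation rate, arbitrary latent class models can be learned from polynomially many incomplete records. Ordinary maximum likelihood suffices, and the optimal exponent has order $1/p$. The leading constant in that exponent remains open. At constant accuracy, our upper and lower bounds on the exponent of $k$ also differ by a factor of order $\log(1/p)$.

## A Proof of Proposition 1

Suppose $P,Q\in\mathcal M_k$ satisfy $d_{\rm TV}(P,Q)>2\varepsilon$. A successful estimator distinguishes them with probability at least $2/3$, so
$$
T\cdot d_{\rm TV}(P^{(p)},Q^{(p)})\ge1/3. \tag{6}
$$
Both parts use one basic pair, built by the standard method of moment matching (see [23]).

**The basic pair.** Let $L>0$, suppose $n=\lfloor L/(88p)\rfloor\ge1$, and let $d\ge4n/p$. We construct $P^0,P^1\in\mathcal M_n$ on $\{-1,1\}^d$ with
$$
d_{\rm TV}(P^0,P^1)\ge e^{-L},\qquad d_{\rm TV}\big((P^0)^{(p)},(P^1)^{(p)}\big)\le2^{1-n}. \tag{7}
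$$

Put $t=\sqrt{2L/d}$ and $\theta_l=\tan(\pi l/d)/t$ for $l=0,\dots,n$. We have $n\le d/4$, and $\tan y\le4y/\pi$ on $[0,\pi/4]$. So the $\theta_l$ are increasing, and $\theta_n^2\le8n^2/(dL)\le1$.

Let $b_l$ be a positive multiple of $\prod_{l'\ne l}(\theta_{l'}-\theta_l)^{-1}$, with the common multiple chosen so that $\sum_l|b_l|=2$. Then $b_l$ has sign $(-1)^l$. These are the weights of a divided difference of order $n$, so the moments $m_j=\sum_lb_l\theta_l^j$ vanish for $j<n$.

Let $B_\theta$ be the product distribution whose coordinates all have mean $\theta$. Since $m_0=0$, we can write $\sum_lb_lB_{\theta_l}=P^0-P^1$, where $P^0$ and $P^1$ are probability mixtures of the components with even and odd $l$. Each has at most $n$ components.

The function $\psi(x)=\prod_j\big[(1+{\rm i}tx_j)/\sqrt{1+t^2}\big]$ has modulus one, and
$$
\mathbb E_{B_{\theta_l}}\psi=\frac{(1+{\rm i}\tan(\pi l/d))^d}{(1+t^2)^{d/2}}=\frac{(-1)^l\sec^d(\pi l/d)}{(1+t^2)^{d/2}} .
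$$
Hence $\|P^0-P^1\|_1\ge2(1+t^2)^{-d/2}\ge2e^{-L}$, which is the first claim in (7).

With respect to the uniform distribution, $P^0_z-P^1_z$ has density $\sum_Sm_{|S|}\prod_{j\in S}x_j$, where $S$ ranges over sets of observed features. By Cauchy–Schwarz and Parseval,
$$
\big(\mathbb E_z\|P^0_z-P^1_z\|_1\big)^2\le\sum_{j\ge n}\binom djp^jm_j^2
\le4\sum_{j\ge n}\Big(\frac{edp\,\theta_n^2}{n}\Big)^j\le4\sum_{j\ge n}4^{-j}.
$$
The last step uses $edp\,\theta_n^2/n\le8epn/L\le8e/88<1/4$. This gives the second claim in (7).

**Part (a).** Take $L=\log(1/(3\varepsilon))$, which is at least $\frac15\log(1/\varepsilon)$. The hypotheses give $k\ge n$ and $d\ge4n/p$, and the basic pair is at distance at least $3\varepsilon$. By (6), $T\ge2^n/6$. This is at least $\varepsilon^{-c/p}$ when $c$ and $p_0$ are small enough.

**Part (b).** We combine copies of the basic pair by coset coding, as in [16]. Take $L=1/100$, and take $p_0$ small enough that $n\ge12$. Let $N\ge2$ be the largest even integer with $p^{-N}\le k$, so that $N\ge\log k/(2\log(1/p))$. We use $N$ blocks of $\lceil4n/p\rceil\le p^{-2}$ features each, and make any remaining features constant.

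A Hamming ball of radius $N/10$ in $\mathbb F_2^N$ has at most $2^{0.47N}$ points. Hence every subspace of dimension at most $N/2$ is at distance more than $N/10$ from some vector. Adding such vectors greedily gives a linear code $\mathcal C$ of dimension $N/2$ with minimum distance more than $N/10$. The same fact gives a vector $v$ at distance more than $N/10$ from $\mathcal C^\perp$.

For $\sigma\in\{0,1\}$, let $M^\sigma$ be the average of $\bigotimes_{i=1}^NP^{g_i}$ over codewords $g\in\mathcal C$ with $\langle v,g\rangle=\sigma$. It has at most $(2n)^N\le p^{-N}\le k$ components.

By (7), each bit $g_i$ can be recovered from its complete block with error probability at most $1/100$. By Markov's inequality, at most $N/20$ bits are wrong with probability at least $4/5$. In that case the nearest codeword is $g$, which determines $\sigma$. Therefore $d_{\rm TV}(M^0,M^1)\ge3/5>2\varepsilon$.

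Now put $D^0=(P^0+P^1)/2$ and $D^1=(P^0-P^1)/2$. Expanding $P^{g_i}=D^0+(-1)^{g_i}D^1$ and averaging over $\mathcal C$ gives
$$
\tfrac12(M^0-M^1)=\sum_{y\in v+\mathcal C^\perp}\ \bigotimes_{i=1}^ND^{y_i}.
$$
After deletion, $D^0$ has norm $1$ and $D^1$ has norm at most $2^{1-n}$. Every $y$ in the sum has more than $N/10$ ones. So the incomplete versions of $M^0$ and $M^1$ are at distance at most
$$
2^{N/2}\,2^{-(n-1)N/10}\le2^{-nN/20}.
$$
By (6), $T\ge2^{nN/20}/3$. Since $n=\lfloor1/(8800p)\rfloor$, this proves the claim for small enough $c$ and $p_0$. ∎

## B Proof of Proposition 2

**Case (i).** For $w\in\Omega$, the number $1+\xi w$ has real part at least $24/25$ and imaginary part at most $1/25$ in absolute value. Hence $|a|\le1.1$ and $|\arg a|\le1/16$. Write $a=\alpha(1+{\rm i}t)$ with $0<\alpha\le1.1$ and $|t|\le0.1$, and set $y=\alpha u\ge-1.1$. Then
$$
(1+y/2)^4-|1+au|^2=y^2\Big(\frac{8+8y+y^2}{16}-t^2\Big)\ge y^2\Big(\frac{0.41}{16}-0.01\Big)\ge0 .
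$$
Thus $|1+au|^{1/2}\le1+\frac12u\,{\rm Re}\,a$ for every $\xi$. Averaging gives (3).

**Case (ii).** Here $|w|\ge56^2$. For $t\in\mathbb C$ and $r>0$ define
$$
\rho(t)=\min(|t|,|t|^2),\qquad\gamma(r)=(1+r^2)^{-3/4},\qquad\lambda(r)=-\log(1-\gamma(r)).
$$
We will use that $\kappa^2\rho(t)\le\rho(\kappa t)\le\kappa\rho(t)$ for $\kappa\in[0,1]$. Let
$$
K=\int_0^\infty\big(\gamma(r)+\lambda(r)^2\big)\,dr .
$$
The function $\lambda$ has a logarithmic singularity at $0$, and both $\gamma$ and $\lambda$ are $O(r^{-3/2})$ at infinity, so $K$ is finite. Also $K\ge\int_0^\infty(1+r^2)^{-1}dr>1$.

Fix $u\ge-1$. For ${\rm Re}\,v>0$ put
$$
y=y(v)=u(1+v)^{-3/2},\qquad\Phi(v)=y-\log(1+y),\qquad b=|1+y| .
$$
Since $|1+v|^2\ge1+|v|^2$, we have $|y|\le|u|\gamma(|v|)$, and hence $\rho(y)\le\gamma(|v|)\rho(u)$. If $u<0$, then $|y|<1$. If $u\ge0$, then $y$ lies in the sector $|\arg y|\le3\pi/4$, which implies $b\ge1/\sqrt2$. In both cases $1+y\notin(-\infty,0]$, so $\Phi$ is analytic on the right half-plane.

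We start from the identity
$$
b^s=1+s\,{\rm Re}\,y-s\,{\rm Re}\,\Phi(v)+E(v),\qquad E(v)=b^s-1-s\log b . \tag{8}
$$
We bound the averages of its last two terms at $v=\xi w$, where $y=au$.

*The term $E$.* We claim that, for $0<s\le1$,
$$
E(v)\le s^2\rho(u)\big(\gamma(|v|)+\lambda(|v|)^2\big).
$$
If $b\ge1$, comparing power series in $\log b$ gives
$$
E(v)\le s^2(b-1-\log b)\le s^2\rho(b-1)\le s^2\rho(y).
$$
If $b<1$, then $E(v)\le\frac12s^2\log^2b$, and there are two possibilities.

- For $u\ge0$, we have $|\log b|\le(1-b)/b\le\sqrt2\min(1,|y|)$. So again $E(v)\le s^2\rho(y)$.
- For $u<0$, convexity gives $|\log b|\le-\log(1-|u|\gamma(|v|))\le|u|\lambda(|v|)$, and $u^2=\rho(u)$.

This proves the claim. Averaging over $\xi$ gives
$$
\mathbb E\,E(\xi w)\le\frac{Ks^2\rho(u)}{|w|}. \tag{9}
$$

*The term $\Phi$.* We use the representation
$$
\Phi(v)=\int_0^1\frac{ty^2}{1+ty}\,dt .
$$
For real $v>0$ it gives
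$$
\Phi(v)\ge\frac{y^2}{2(1+|y|)}\ge\frac{\rho(y)}4\ge\frac{\rho(u)}{4(1+v)^3}.
$$
Hence $I=\int_0^\infty\Phi(v)\,dv$ is real and at least $\rho(u)/8$.

For complex $v$ with $|v|\ge2$, either $|\arg y|\le3\pi/4$ or $|y|\le\gamma(2)<1/2$. In both cases $|1+ty|\ge(1+t|y|)/3$ for $t\in[0,1]$; in the first case this uses $\cos(3\pi/8)>1/3$. The representation then gives
$$
|\Phi(v)|\le3\rho(y)\le3\rho(u)\,|v|^{-3/2}\qquad(|v|\ge2).
$$
Near the origin, $|\Phi(v)|=O(\log(1/|v|))$ for our fixed $u$. By Cauchy's theorem, the integral of $\Phi$ along the ray from $0$ through $w$ therefore equals $I$. The part of this ray beyond $w$ contributes at most $6\rho(u)|w|^{-1/2}$ in modulus. Consequently,
$$
\mathbb E\,{\rm Re}\,\Phi(\xi w)={\rm Re}\,\frac1w\int_0^w\Phi(v)\,dv
\ \ge\ \rho(u)\Big(\frac{{\rm Re}\,w}{8|w|^2}-\frac6{|w|^{3/2}}\Big)\ \ge\ \frac{\rho(u)}{|w|^{3/2}} . \tag{10}
$$

Substituting (9) and (10) into (8), we obtain
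$$
\mathbb E|1+au|^s\le1+su\,{\rm Re}\,\mathbb Ea-\frac{s\rho(u)}{|w|^{3/2}}+\frac{Ks^2\rho(u)}{|w|}.
$$
The last two terms cancel at $s=1/(K\sqrt{|w|})$. ∎

## C Proof of Theorem 1

We use the notation of Section 3.1 and assume $\varepsilon>0$. Then $0<p^d\varepsilon\le\delta\le1$.

We need the following form of the two-constants theorem [18, Section 4.3]. Let $D$ be the right half-plane or the half-strip $\Omega$, and let $J\subset D$ be a nondegenerate closed real interval or ray. Suppose $V$ is subharmonic on $D$, with $V\le0$ on $D$ and $V\le-M\le0$ on $J$. Then
$$
V(\zeta)\le-M\,\omega(\zeta)\qquad\text{for }\zeta\in D\setminus J,
$$
where $\omega(\zeta)>0$ is the harmonic measure of $J$ in $D\setminus J$. For the right half-plane and $J=[b,\infty)$, it equals $\frac2\pi{\rm Re}\arcsin(\zeta/b)$. Indeed, this function is bounded and harmonic, with boundary values $0$ on the imaginary axis and $1$ on $J$.

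**Choice of the reference class.** Let $G=\sum_i|c_i|P_i$, with density $g\ge|f|$, and let $A=\{x:|f(x)|\ge\varepsilon g(x)/2\}$. Then $\varepsilon=\|F\|_1\le\varepsilon/2+G(A)$, so $G(A)\ge\varepsilon/2$. Hence some index $i$ satisfies
$$
|c_i|\,P_i(A)\ge\beta:=\frac{\varepsilon}{4k}.
$$
Take $R=P_i$. Then $R(A)\ge\beta$. Also $g\ge|c_i|r\ge\beta r$, so $|f|/r\ge\varepsilon\beta/2$ on $A$.

**A subharmonic function.** Draw $x\sim R$ and $\xi_1,\dots,\xi_d$ independently. For ${\rm Re}\,w>-1/25$ define
$$
U(w)=\mathbb E\big[\log|H(a(w),x)|\ \big|\ x\in A\big],\qquad L=\log\frac{2k}{\beta}=\log\frac{8k^2}{\varepsilon}.
$$
For fixed $x$ and $\xi$, the function $H(a(w),x)$ is analytic in $w$. Its modulus is at most $\sum_i|c_i|\prod_j(1+2|u_{ij}|)$, which is integrable and does not depend on $w$. So $U$ is upper semicontinuous by Fatou's lemma, and it satisfies the sub-mean inequality by Fubini's theorem. Thus $U$ is subharmonic.

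By the choice of $A$,
$$
U(0)\ge\log(\varepsilon\beta/2)\ge-2L. \tag{11}
$$
For $0<s\le1$, Jensen's inequality and $R(A)\ge\beta$ give
$$
U(w)\le\frac1s\log\frac{\mathbb E|H(a(w),x)|^s}{\beta}.
$$
We apply this with (4) in the two cases of Proposition 2, and with (2) at $s=1$. The results are
$$
U(w)\le2L\qquad\text{for }w\in\Omega, \tag{12}
$$
$$
U(w)\le KL\sqrt{|w|}\qquad\text{for }w\ne0\text{ with }{\rm Re}\,w\ge56\sqrt{|w|}, \tag{13}
$$
$$
U(w)\le L+\log\delta\qquad\text{for real }w\ge2/p. \tag{14}
$$

**From the ray to a fixed interval.** For ${\rm Re}\,\zeta>0$ let $w(\zeta)=56^2(1+\sqrt\zeta)^2$. Since $|\arg\sqrt\zeta|<\pi/4$,
$$
{\rm Re}\,(1+\sqrt\zeta)^2\ge1+2\,{\rm Re}\sqrt\zeta\ge1+|\sqrt\zeta|\ge|1+\sqrt\zeta| .
$$
So $w(\zeta)$ satisfies the condition in (13). Moreover,
$$
\sqrt{|w(\zeta)|}=56\,|1+\sqrt\zeta|\le80\,{\rm Re}\,(1+\sqrt\zeta).
$$
Therefore
$$
V(\zeta)=U(w(\zeta))-80KL\,{\rm Re}\,(1+\sqrt\zeta)
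$$
is subharmonic and nonpositive on the right half-plane. For real $\zeta\ge2/p$ we have $w(\zeta)\ge2/p$, so (14) gives $V(\zeta)\le\log\delta$.

At a real point $\zeta\in[1/2,1]$, the harmonic measure of $[2/p,\infty)$ is $\frac2\pi\arcsin(p\zeta/2)\ge p/(2\pi)$. The two-constants theorem now yields
$$
U(w)\le160KL+\frac p{2\pi}\log\delta\qquad\text{for }w\in J_0:=[w(1/2),\,w(1)]. \tag{15}
$$

**From the interval to complete data.** By (12), the function $U-160KL$ is nonpositive on $\Omega$. Let $\omega_0>0$ be the harmonic measure of $J_0$ in $\Omega\setminus J_0$ at the point $0$. Both sets are fixed, so $\omega_0$ is an absolute constant. By (11), (15) and the two-constants theorem,
$$
-2L\le U(0)\le160KL+\frac{\omega_0\,p}{2\pi}\log\delta .
$$
With $C_0=2\pi(160K+2)/\omega_0$, this says
$$
\delta\ge e^{-C_0L/p}=\Big(\frac{\varepsilon}{8k^2}\Big)^{C_0/p}\ge\Big(\frac\varepsilon{2k}\Big)^{3C_0/p}.
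$$
The theorem follows with $C=3C_0$. ∎

## D Proof of Theorem 2

We first bound the error on incomplete records by the standard bracketing argument for maximum likelihood (see [22]).

Let $N=(dq+k)T^2$. For $Q\in\mathcal M_k$, round each mixing weight and each within-class probability up to a multiple of $1/N$. This gives a measure $\overline Q\ge Q$ of total mass at most
$$
(1+k/N)(1+q/N)^d\le e^{1/T^2}\le1+2/T^2 .
$$
At most $M=(N+1)^{k(dq+1)}$ measures arise in this way.

Write $o_1,\dots,o_T$ for the incomplete records, and let $\alpha(\overline Q)=\sum_o\sqrt{\overline Q^\pi(o)P^\pi(o)}$. By Markov's inequality and a union bound, with probability at least $1-\eta$ every rounded measure satisfies
$$
\prod_{t=1}^T\sqrt{\overline Q^\pi(o_t)/P^\pi(o_t)}\ \le\ \frac M\eta\,\alpha(\overline Q)^T. \tag{16}
$$

Let $Q\in\mathcal M_k$ have likelihood (5) at least that of $P$. Since $\pi$ is missing at random, $Q^\pi(z,x_z)=\pi(z\mid x_z)\,Q_z(x_z)$, and the mechanism cancels in likelihood ratios. So the left side of (16) is at least $1$.

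Put $\Delta=d_{\rm TV}(Q^\pi,P^\pi)$. The Hellinger affinity of $Q^\pi$ and $P^\pi$ is at most $\sqrt{1-\Delta^2}$. By Cauchy–Schwarz,
$$
\alpha(\overline Q)\le\sum_o\sqrt{Q^\pi P^\pi}+\sum_o\sqrt{(\overline Q^\pi-Q^\pi)P^\pi}\le1-\frac{\Delta^2}2+\frac2T .
$$
Substituting into (16) gives
$$
\Delta^2\le\frac{2\log(M/\eta)+4}{T}=O\Big(\frac{kdq\log(kdqT)+\log(1/\eta)}T\Big).
$$
For the stated sample size and a large enough $C'$, this implies $\Delta\le(\varepsilon/2k)^{C/p}$. By (1) and Theorem 1, $d_{\rm TV}(Q,P)\le2k\,\Delta^{p/C}\le\varepsilon$. ∎

## E Proofs of the Corollaries

**Corollary 3.** Fix a test mechanism $\pi'$. Under $\widehat P$, the triple $(z,x_z,y)$ has probability $\pi'(z\mid x_z)\widehat P(x_z,y)$, so $\widehat h$ is a Bayes classifier for $\widehat P$. The errors of any classifier under $P$ and under $\widehat P$ differ by at most $\varepsilon$. Applying this to $\widehat h$ and to the Bayes classifier for $P$ proves the claim. ∎

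**Corollary 4.** We use two published facts.

- A class of sets indexed by $D$ real parameters has VC dimension $O(t^2D^2)$ if membership can be decided with $t$ arithmetic operations, comparisons and evaluations of the exponential function [2, Theorem 8.14].
- Suppose the sets $\{f>f'\}$, for $f$ and $f'$ in a class of densities, have VC dimension $V$. If the true density lies in the class, the minimum distance estimate also lies in the class and has expected total variation error $O(\sqrt{V/T})$ [7, Chapters 3, 4 and 6].

Apply the second fact to the laws $Q^{(p)}$, where $Q$ ranges over the Gaussian mixtures in question. Parametrize each mixture by its weights, means and inverse standard deviations. Comparing two densities at $(z,x_z)$ involves $O(kd)$ parameters and $O(kd)$ operations, so $V=O((kd)^4)$. By Markov's inequality, $O\big((kd)^4(2k/\varepsilon)^{2C/p}\big)$ records give error at most $(\varepsilon/2k)^{C/p}$ on incomplete records, with probability at least $2/3$. Theorem 1 completes the proof. ∎

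**Corollary 5.** Fix $N$. Draw $\theta$ from $\mu$ or from $\nu$, and then draw independent features $x_{j,l}\sim\mathcal N(\theta_j,N)$ for $j\le d$ and $l\le N$. This defines $P,Q\in\mathcal M_k$ on $dN$ features. The vector of averages over $l$ is sufficient for $\theta$ and has law $\mathcal N(\theta,I)$. Hence
$$
d_{\rm TV}(P,Q)=d_{\rm TV}(\mu*\mathcal N_1,\ \nu*\mathcal N_1).
$$

Apply independent deletion with $p=1/(2\sigma^2)$, and let $n_j$ be the number of observed features in group $j$. Given the mask, the averages of the observed features in the nonempty groups are sufficient, and they have variances $N/n_j$. If every $n_j\le N/\sigma^2$, these averages can be simulated by adding noise to a draw from $\mathcal N(\theta,\sigma^2I)$. Therefore
$$
d_{\rm TV}(P^{(p)},Q^{(p)})\le d_{\rm TV}(\mu*\mathcal N_\sigma,\ \nu*\mathcal N_\sigma)+\Pr\big[\max_jn_j>2pN\big].
$$
The last term tends to zero as $N\to\infty$, while the lower bound of Theorem 1 does not depend on $N$. ∎
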